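# A Sharp Condition on the Dual Iterates in Infeasible Primal-Dual Methods for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the primal-dual Newton direction for a fixed barrier parameter when the starting point is infeasible and the dual slacks $z$ are chosen separately from the primal variables. The linear program and its dual are assumed to be strictly feasible.

With a primal linesearch that has no penalty parameter, the primal iterates converge if $z$ does not approach the boundary too quickly and the limiting oscillation of each $\sqrt{z_j}$ is less than $2\sqrt{z_j^*}$, where $z^*$ is the dual central point. The constant 2 cannot be increased for any steplength rule. In particular, a fixed box for $z$ does not ensure convergence, contrary to a result of Gill, Murray, Ponceleón and Saunders.

The condition holds automatically if the dual variables move along their Newton direction by any steps, including zero, that pass a relaxed Armijo test. A scalar rescaling of $z$ restores convergence for every box. Finally, a polynomial bound is given for a variant that starts from a point dominating a solution and needs $z$ only to within a constant factor.

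**Key words.** Linear programming, barrier methods, infeasible interior methods, independent steplengths

## 1. Introduction

We consider the linear program

$$\underset{x}{\text{minimize}}\ \ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1.1}$$

with $A\in\mathbb R^{m\times n}$. Given $\mu>0$ and a point $(x,y,z)$ with $x,z>0$, the *primal-dual direction* is the unique solution of

$$A(x+\Delta x)=b,\qquad A^T(y+\Delta y)+z+\Delta z=c,\qquad Z\Delta x+X\Delta z=\mu e-Xz. \tag{1.2}$$

Implementations usually take different steps in $x$ and $(y,z)$, and start from an infeasible point. We ask how freely $z$ can be chosen in this setting.

Gill, Murray, Ponceleón and Saunders [4] gave a very general answer. Their Algorithm PD selects $z$ anywhere in a fixed box $\sigma e\le z\le\tau e$, with $\sigma>0$, and finds the primal step by a linesearch on an $\ell_1$ merit function. Their Lemma 7.3 asserts convergence when the penalty parameter is large enough.

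Other analyses tie the two sets of variables together. Kojima, Megiddo and Mizuno [6] permit different steps, provided that the new point stays in a neighborhood of the central path and achieves the progress guaranteed by a common step. Proximity conditions also underlie the $O(n^2L)$ bound of Zhang [19], the $O(nL)$ bounds of Mizuno [8], Potra [10] and Roos [11], and the $O(\sqrt nL)$ bound for the self-dual embedding [18]. Yang [17] reports $O(\sqrt nL)$, under further assumptions, for an arc search with a common step.

Methods for nonlinear programming admit loosely controlled dual estimates by using devices such as feasible iterates [3] or a restoration phase [16]. Wächter and Biegler [15] showed that linesearch interior methods can stall at infeasible points; their example has a nonlinear constraint. Cartis [2] found linear programs on which a corrector direction fails for all steplengths.

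All the methods below use the direction (1.2) unchanged, but their primal steplength differs from that of [4]. The first four results concern a fixed $\mu$ and a strictly feasible primal-dual pair.

- Theorem 2.1 proves convergence for arbitrary dual iterates that do not approach the boundary too quickly and satisfy the oscillation condition (2.5).
- Theorem 3.1 shows that the constant in (2.5) is best possible. It also shows that every box with $\sigma<\tau$ admits failure on some problem with five variables, whatever the steplengths.
- Theorem 4.1 proves convergence when the primal and dual steps come from separate linesearches. No neighborhood, bound on $z$ or relation between the two steps is imposed.
- Theorem 5.1 obtains the conclusion sought in [4] for every box, and for many unbounded dual sequences, by multiplying $z$ by a scalar.

Section 6 adds iteration bounds that involve no condition number of $A$.

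### 1.1. Notation and Assumptions

We assume that

(i) $A$ has full row rank;

(ii) problem (1.1) and its dual both have strictly feasible points.

Assumption (ii) is dropped in Theorem 6.2. The feasible region may be unbounded, and the problem may be degenerate. For the given $\mu$, let $(x^*,y^*,z^*)$ be the *central point*, the unique solution of $Ax=b$, $A^Ty+z=c$, $Xz=\mu e$ with $x,z>0$.

Superscripts $i$ count iterates and subscripts $j$ denote components. The vector of ones is $e$, $X=\operatorname{diag}(x_j)$, and $\|\cdot\|$ is the two-norm. We write $\hat x=x+\Delta x$, and similarly $\hat y$ and $\hat z$. These vectors do not depend on $y$, and the last equation of (1.2) becomes

$$z_j\Delta x_j=\mu-x_j\hat z_j. \tag{1.3}$$

The analysis uses the scaled quantities

$$\xi_j=\frac{x_j}{x_j^*},\qquad \zeta_j=\frac{z_j}{z_j^*},\qquad w_j=\frac{x_jz_j}{\mu}=\xi_j\zeta_j,\qquad p_j=\frac{\Delta x_j}{x_j}.$$

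For $t>0$ let $h(t)=t-1-\ln t$ and $\psi(t)=(t-1)^2/t=h(t)+h(1/t)$. Then $0\le h\le\psi$, $1/t\le2+\psi(t)$ and $(t-1)^2\le2\max\{1,t\}h(t)$. Also, $h(1+t)\le t^2$ for $|t|\le\frac12$. Define

$$S=\sum_jw_jp_j^2,\qquad \Psi=\sum_j\psi(\xi_j),\qquad D(x)=\sum_jh(\xi_j).$$

For a positive diagonal matrix $H$, the matrix $P_H=A^T(AHA^T)^{-1}AH$ is the $H$-orthogonal projector onto the range of $A^T$. We use the theorem of Dikin, Stewart [12] and Todd [14] that $\chi=\sup_H\|P_H\|$ is finite.

## 2. A Method with Arbitrary Dual Iterates

### 2.1. The Primal Steplength

Fix $\eta\in(0,\frac12)$ and any $\Lambda>0$. A step $\alpha$ is *acceptable* if $x+\alpha\Delta x>0$ and

$$\sum_jh(1+\alpha p_j)\le\alpha\min\{(1-\eta)S,\ \Lambda\}. \tag{2.1}$$

By (1.3), the step changes the barrier Lagrangian $\hat z^Tx-\mu\sum\ln x_j$ (with $\hat z$ fixed) by $\mu\sum h(1+\alpha p_j)-\alpha\mu S$. Thus the first bound in (2.1) is an Armijo condition. The second limits the curvature term, and $\Lambda$ may be as large as desired.

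**Algorithm PDA** (Minor Iterations with Arbitrary Dual Iterates)

> Choose $x^0>0$;
> **for** $i=0,1,\dots$ **do**
> &emsp;Choose $z^i>0$ and solve (1.2) at $(x^i,z^i)$;
> &emsp;Let $\alpha_i$ be the largest acceptable member of $\{1,\frac12,\frac14,\dots\}$;
> &emsp;Set $x^{i+1}=x^i+\alpha_i\Delta x^i$;
> **end do**

Let $w_{\min}=\min_jw_j$. If $\alpha\|p\|\le\frac12$, the left side of (2.1) is at most $\alpha^2\|p\|^2$. Since $S\ge w_{\min}\|p\|^2$, the linesearch ends with

$$\alpha_i\ge\frac12\min\Big\{1,\ \frac{w_{\min}}2,\ \frac1{2\|p\|},\ \frac{\Lambda}{\|p\|^2}\Big\}. \tag{2.2}$$

### 2.2. Convergence

The proof rests on an identity in which the constraint residuals do not appear.

**Lemma 2.1.** *For all $x,z>0$,*

$$\sum_j(1+\zeta_j)(\xi_j-1)p_j=-S-\Psi.$$

*Proof.* By (1.3),

$$\frac{\hat x_j-x_j^*}{x_j^*}=\xi_j-1+\xi_jp_j,\qquad \frac{\hat z_j-z_j^*}{z_j^*}=\frac{1-\xi_j-w_jp_j}{\xi_j}. \tag{2.3}$$

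The product of these expressions is $-\psi(\xi_j)-(1+\zeta_j)(\xi_j-1)p_j-w_jp_j^2$. The products sum to $(\hat x-x^*)^T(\hat z-z^*)/\mu$. This is zero because $A(\hat x-x^*)=0$ and $\hat z-z^*$ lies in the range of $A^T$. ∎

The identity suggests the potential $V(x)=\sum_j\omega_jh(\xi_j)$, with fixed weights $\omega_j\ge1$ near $1+\zeta_j$. (Weighted logarithmic potentials are also used for the Physarum dynamics [13], where the scaling vector is constant.) With $\bar\omega=\max_j\omega_j$ we have $D\le V\le\bar\omega D\le\bar\omega\Psi$.

**Lemma 2.2.** *Suppose that $0<\varepsilon\le1$ and*

$$|1+\zeta_j-\omega_j|\le2(1-\varepsilon)\sqrt{\zeta_j}\quad\text{for all }j. \tag{2.4}$$

*If $\alpha\ge0$ and $x+\alpha\Delta x>0$, then*

$$V(x+\alpha\Delta x)\le V(x)-\varepsilon\alpha(S+\Psi)+\sum_j\omega_jh(1+\alpha p_j).$$

*Proof.* The change in $V$ is exactly $\alpha\sum\omega_j(\xi_j-1)p_j+\sum\omega_jh(1+\alpha p_j)$. By Lemma 2.1,

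$$\sum_j\omega_j(\xi_j-1)p_j=-S-\Psi+\sum_j(\omega_j-1-\zeta_j)(\xi_j-1)p_j.$$

Since $2\sqrt{\zeta_j}\,|\xi_j-1|\,|p_j|\le w_jp_j^2+\psi(\xi_j)$, the last sum is at most $(1-\varepsilon)(S+\Psi)$. ∎

**Lemma 2.3.** *Suppose that $\{z^i\}$ is bounded and*

$$\limsup_{i\to\infty}\sqrt{z_j^i}-\liminf_{i\to\infty}\sqrt{z_j^i}<2\sqrt{z_j^*}\quad\text{for all }j. \tag{2.5}$$

*Then the iterates $x^i$ of Algorithm PDA lie in a compact subset of $\{x>0\}$.*

*Proof.* We first find weights and an $\varepsilon>0$ for which (2.4) holds for all large $i$. Fix $j$, and let $l$ and $u$ be the lower and upper limits of $t=\sqrt{\zeta_j^i}$. Then $u-l<2$.

If $u<2$, take $\omega_j=1$, so that (2.4) reads $t\le2(1-\varepsilon)$. If $u\ge2$, then $k=(l+u)/2>1$ and we take $\omega_j=k^2$. For some $\varepsilon>0$ and all large $i$ we have $|t-k|\le1-2\varepsilon$. Therefore

$$2t-(1+t^2-k^2)=(k-t+1)(k+t-1)\ge2\varepsilon t,$$

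$$2t+(1+t^2-k^2)=(t+1-k)(t+1+k)\ge2\varepsilon t,$$

which is (2.4). Take the smallest $\varepsilon$ over all $j$.

Lemma 2.2 and (2.1) now give, for all $i$ beyond some $i_0$,

$$V(x^{i+1})\le(1-\varepsilon\alpha_i/\bar\omega)V(x^i)+\alpha_i\bar\omega\Lambda.$$

By induction, $V(x^i)\le\max\{V(x^{i_0}),\bar\omega^2\Lambda/\varepsilon\}$. The level sets of $V$ are compact subsets of $\{x>0\}$. ∎

**Lemma 2.4.** *Suppose that $\{z^i\}$ is bounded and the iterates $x^i$ of Algorithm PDA lie in a compact subset of $\{x>0\}$. Then there is a constant $C>0$ such that*

$$\|\hat z^i-z^*\|\le C\|x^i-x^*\|,\qquad \alpha_i\ge\frac{(\min_jz_j^i)^2}{C},\qquad D(x^i)\le C\exp\Big(-\frac1C\sum_{l<i}\alpha_l\Big).$$

*Proof.* All constants below are positive and independent of $i$. Equation (1.3) implies

$$\hat z-z^*+X^{-1}Z(\hat x-x^*)=(Z-Z^*)X^{-1}(x-x^*).$$

With $H=XZ^{-1}$, the projector $P_H$ fixes $\hat z-z^*$ and annihilates $X^{-1}Z(\hat x-x^*)$. The first bound follows from $\|P_H\|\le\chi$.

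Lemma 2.1 gives $w_{\min}\|p\|^2\le S\le C_1\|p\|$, so $\|p\|\le C_1/w_{\min}$. The second bound follows from (2.2).

Let $r=Ax-b$ and $\pi=(\hat y-y^*)^Tr/\mu$. The first bound and Assumption (i) give $|\pi|\le C_2\sqrt\Psi\|r\|$. We also have $\mu\pi=(\hat z-z^*)^T\Delta x=-(\hat z-z^*)^T(x-x^*)$. By (2.3), these equalities are

$$\sum_j(\xi_j-1)p_j=-S-\pi,\qquad \Psi=\pi-\sum_j\zeta_j(\xi_j-1)p_j.$$

The last sum has magnitude at most $(S\Psi\max_j\zeta_j)^{1/2}$. Hence $\Psi\le C_3(S+\|r\|^2)$. Using (2.1) and then Young's inequality on $|\pi|$, we obtain

$$D(x^{i+1})-D(x^i)\le-\alpha_i(\eta S+\pi)\le\alpha_i\big(-D(x^i)/C_4+C_4\|r^i\|^2\big)$$

for some $C_4\ge2$. Since $r^{i+1}=(1-\alpha_i)r^i$, iteration $i$ multiplies $D+2C_4\|r\|^2$ by at most $1-\alpha_i/C_4$. This gives the third bound. ∎

Lemmas 2.3 and 2.4 together prove the main result.

**Theorem 2.1.** *Let Assumptions (i) and (ii) hold, and let $x^0>0$ be arbitrary. Let $\{z^i\}$ be any bounded positive sequence that satisfies (2.5) and $\sum_i(\min_jz_j^i)^2=\infty$. Then Algorithm PDA gives*

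$$x^i\to x^*,\qquad \hat y^i\to y^*,\qquad \hat z^i\to z^*.$$

*If $\inf_{i,j}z_j^i>0$, the convergence is R-linear.* ∎

Any positive tolerance on $\|Ax-b\|+\|X\hat z-\mu e\|$ is therefore met in finitely many iterations, after which $\mu$ can be reduced. Condition (2.5) does not require $z^i$ to be near $z^*$. For a box, it holds whenever $\sqrt\tau-\sqrt\sigma<2\min_j\sqrt{z_j^*}$.

## 3. Sharpness of the Condition

We take $\mu=1$ in this section. Other values are obtained by multiplying $c$ and $z$ by $\mu$. A rule $z=z(x)$ *jams* from $x^0$ if the iterates $x^{i+1}=x^i+\alpha_i\Delta x^i$ satisfy $\|Ax^i-b\|\ge1$ for all $i$, for *every* choice of steps $\alpha_i\ge0$ that keeps them positive.

### 3.1. An Example

Let $c=0$, with the constraints

$$x_1+x_3-2x_4=-5,\qquad x_2-2x_3+x_4=-5,\qquad x_3+x_4+x_5=13.$$

The feasible region is bounded and contains $(1,1,6,6,1)$. Put $s=x_3+x_4$ and consider the plane

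$$x_1=4x_3+7x_4,\qquad x_2=7x_3+4x_4,\qquad x_5=13-s.$$

On this plane $Ax-b=5(1+s)(1,1,0)$. At a positive point of the plane with $t=x_3/s\ge\frac12$, choose

$$z=\frac1{1+s}\Big(41-18t,\ \frac{3+3t}{10},\ \frac{4t-1}2,\ 12-11t,\ 1\Big).$$

Substitution in (1.2) and (1.3) verifies that

$$\Delta x=(1+s)(-1,-10,-2,1,1),\qquad \hat y=-(6,1,0)/s,\qquad \hat z=(6,1,4,-11,0)/s.$$

If $t<\frac12$, interchange indices 1 and 2, and indices 3 and 4. In both cases $\Delta x$ is parallel to the plane and decreases $s$, while positivity keeps $s>0$. The rule therefore jams from $x^0=(5.5,\,5.5,\,0.5,\,0.5,\,12)$, and $0.2e\le z\le32e$ throughout.

The example satisfies all the assumptions of [4]. For every penalty parameter $\rho$, Algorithm PD with this rule either fails in its linesearch or never approaches feasibility. Thus no $\rho$ makes Lemma 7.3 of [4] valid for all sequences in the box. The difficulty is that Lemma 7.2 there chooses $\rho$ from a lower bound on $x$, and Lemma 7.1 obtains that bound from a level set that depends on $\rho$.

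### 3.2. The Best Constant

**Theorem 3.1.** *In each of the following cases there exist a problem with $m=3$ and $n=5$ that satisfies (i) and (ii) and has a bounded feasible region, a point $x^0>0$, and a rule $z(x)$ that jams from $x^0$.*

*(a) Any numbers $0<\sigma<\tau$ are given, and the rule is required to satisfy $\sigma e\le z\le\tau e$.*

*(b) Any $\Gamma>2$ is given, and the rule is required to take values in a compact subset of $\{z>0\}$, with $\sup\sqrt{z_j}-\inf\sqrt{z_j}<\Gamma\sqrt{z_j^*}$ for all $j$.*

*Proof.* Let $\beta,\kappa,\phi\in(0,1)$ and $\delta=(1-\kappa)\beta$. Use the constraints

$$x_1+\beta(\kappa x_3-x_4)=-1,\qquad x_2+\beta(\kappa x_4-x_3)=-1,\qquad x_3+x_4+x_5=5/\delta.$$

The feasible region is bounded and contains

$$x^*=\big(\phi,\ \phi,\ (1+\phi)/\delta,\ (1+\phi)/\delta,\ (3-2\phi)/\delta\big).$$

Put $c_j=1/x_j^*$. Then $x^*$ is the central point and $z^*=c$. With $s=x_3+x_4$, let $\Pi$ be the plane

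$$x_1=s-\beta(\kappa x_3-x_4),\qquad x_2=s-\beta(\kappa x_4-x_3),\qquad x_5=5/\delta-s.$$

On $\Pi$ we have $Ax-b=(1+s)(1,1,0)$, and $\Pi$ has positive points with arbitrarily small $s$. If $x\in\Pi$, $A\hat x=b$ and

$$\Delta x_3+\Delta x_4=-(1+s), \tag{3.1}$$

then $\hat x\in\Pi$ and $s$ decreases along $\Delta x$. It is therefore enough to find a suitable $z$ that gives (3.1) at every positive $x\in\Pi$ with $s$ sufficiently small. By symmetry we may assume $t=x_3/s\ge\frac12$.

Take $z_3=z_5=\sigma$ and $z_4=\tau$, where the parameters will satisfy $\kappa\tau>\sigma$. We construct a solution of (1.2) with

$$\hat z=c+A^T(\lambda/s,\ \ell/s,\ \lambda'),$$

where $\ell$ is a constant. Set $\Delta x_5=1+s$. Equation (1.3) for $j=5$ determines $\lambda'$, which is bounded as $s\to0$. For $j=3,4$ it reads

$$\sigma\Delta x_3=1-t\beta(\kappa\lambda-\ell)+O(s),\qquad \tau\Delta x_4=1+(1-t)\beta(\lambda-\kappa\ell)+O(s), \tag{3.2}$$

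where the $O(s)$ terms do not involve $\lambda$. Since $t\kappa/\sigma-(1-t)/\tau\ge\frac12(\kappa/\sigma-1/\tau)>0$, equations (3.1) and (3.2) determine $\lambda$, $\Delta x_3$ and $\Delta x_4$. The first two constraints then determine $\Delta x_1$ and $\Delta x_2$, and (1.3) defines $z_1$ and $z_2$. As $s\to0$ these converge, uniformly in $t\in[\frac12,1]$, to

$$\bar z_1=\frac{(1-\beta(\kappa t-1+t))\lambda-1}{1+\beta(\kappa\Delta x_3-\Delta x_4)},\qquad \bar z_2=\frac{(1-\beta(\kappa-\kappa t-t))\ell-1}{1+\beta(\kappa\Delta x_4-\Delta x_3)}, \tag{3.3}$$

provided the denominators do not vanish. In (3.3) and below, $\lambda$, $\Delta x_3$ and $\Delta x_4$ solve (3.1) and (3.2) with $s=0$. They do not depend on $\phi$. If $\bar z_1$ and $\bar z_2$ are positive on $[\frac12,1]$, then $z>0$ for small $s$, and the constructed direction is the unique solution of (1.2).

(a) Take $\kappa=1-\beta$ and $\ell=\beta^{-2}$, and write $\lambda=\ell+k/\beta$. Then (3.2) becomes

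$$\sigma\Delta x_3=1+t(1-\kappa k),\qquad \tau\Delta x_4=1+(1-t)(1+k).$$

Since $\sigma<\tau$, the quantities $k$, $\Delta x_3$ and $\Delta x_4$ are bounded as $\beta\to0$, uniformly in $t$. Hence $\beta^2\bar z_1$ and $\beta^2\bar z_2$ tend uniformly to 1.

Now change units by dividing $x_1$ and $x_2$ by $\beta^2\sqrt{\sigma\tau}$. This multiplies the corresponding columns, costs and dual slacks by the same number, and leaves the iteration and its residuals unchanged. For small $\beta$, and then small $s$, the new $z_1$ and $z_2$ lie in $(\sigma,\tau)$.

(b) Fix $\kappa$ with $2/\kappa<\Gamma$. Take $\sigma=4\beta/(1-\kappa)$, $\tau=\sigma/\kappa^2$ and $\ell=2$, and write $\lambda=k/\beta$. Multiplying (3.1) by $\sigma$ gives

$$1-t\kappa k+\kappa^2\big(1+(1-t)k\big)=O(\beta).$$

Thus, uniformly in $t$ as $\beta\to0$,

$$k\to\bar k=\frac{1+\kappa^2}{\kappa(t-\kappa(1-t))}\ge1,\qquad \beta\Delta x_4\to d=\frac{\kappa^2(1-\kappa)}4\big(1+(1-t)\bar k\big),\qquad \beta\Delta x_3\to-d.$$

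Since $t-\kappa(1-t)\ge(1-\kappa)(1-t)$, we have $0<d\le\kappa(1+\kappa)/4$. The denominators in (3.3) tend to $1\mp(1+\kappa)d$, and both limits are at least $1-\kappa(1+\kappa)^2/4>0$. The numerators are asymptotic to $\bar k/\beta$ and 1. We may therefore fix $\beta$ so that $\bar z_1$ and $\bar z_2$ are positive and continuous on $[\frac12,1]$.

Next choose $\phi$ so small that $z_1^*=z_2^*=1/\phi$ exceeds their maxima and $2\sqrt{1+\phi}/\kappa<\Gamma$. For small $s$ the required inequality then holds for $j=1,2$. It is trivial for $j=5$. For $j=3,4$ we have

$$\sqrt\tau-\sqrt\sigma=\frac{2\sqrt\delta}{\kappa}=\frac{2\sqrt{1+\phi}}{\kappa}\sqrt{z_j^*}<\Gamma\sqrt{z_j^*}.\qquad∎$$

## 4. Independent Primal and Dual Steps

We now let $y^0$ and $z^0>0$ be arbitrary and set

$$(y^{i+1},z^{i+1})=(y^i,z^i)+\theta_i(\Delta y^i,\Delta z^i).$$

Let $B_D(y,z)=-b^Ty-\mu\sum\ln z_j$ and $H_i=\operatorname{diag}(x_j^i/z_j^i)$. The step $\theta_i\in[0,1]$ may be any value such that $z^{i+1}>0$ and

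$$B_D(y^{i+1},z^{i+1})\le B_D(y^i,z^i)-\eta\theta_i(\Delta z^i)^TH_i\Delta z^i+\delta_i, \tag{4.1}$$

where $\delta_i\ge0$ and $\sum\delta_i<\infty$. (Summable linesearch tolerances were used by Li and Fukushima [7].)

The step $\theta_i=0$ is always allowed, and so is every small enough positive step if $\delta_i>0$. One may also take $\delta_i=\rho\theta_i\|c-A^Ty^i-z^i\|$ for any fixed $\rho\ge0$, since this series telescopes. Then (4.1) is a sufficient decrease condition for a dual merit function.

We show that $\{z^i\}$ converges however the primal iterates behave. The first lemma is a form of the known determinantal expansion for weighted least squares (see Ben-Tal and Teboulle [1]). The second is analogous to the convergence of unrestricted products of projections onto finitely many subspaces (see Güntürk and Thao [5]).

**Lemma 4.1.** *There is a finite set $G\subset\mathbb R^n$, depending only on $A$, such that for every positive diagonal $H$,*

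$$A^T(AHA^T)^{-1}A=\sum_{g\in G}\lambda_g\,gg^T\quad\text{for some }\lambda_g\ge0.$$

*Proof.* For each set $I$ of $m-1$ column indices, define $v_I$ by $v_I^Tq=\det(A_I\ \ q)$ for all $q\in\mathbb R^m$. With $M=AHA^T$, the Cauchy–Binet formula gives

$$\det(M)\,q^TM^{-1}q=\det(M+qq^T)-\det M=\sum_I\Big(\prod_{j\in I}H_{jj}\Big)(v_I^Tq)^2.$$

Take $G=\{A^Tv_I\}$. ∎

**Lemma 4.2.** *Let $\{x^i\}$ be any positive sequence. If the dual steps satisfy (4.1), then $\{z^i\}$ converges to a positive vector.*

*Proof.* Let $f^i=c-A^Ty^i-z^i$. Since $f^{i+1}=(1-\theta_i)f^i$, we have $\sum\theta_i\|f^i\|\le\|f^0\|$. Define $F(z)=(x^*)^Tz-\mu\sum\ln z_j$, so that

$$B_D(y^i,z^i)=F(z^i)-c^Tx^*+(x^*)^Tf^i.$$

By (1.2), $\nabla F(z^i)+H_i\Delta z^i=x^*-\hat x^i$, which lies in the null space of $A$. Lemma 4.1 therefore gives

$$d^i\equiv P_{H_i}\Delta z^i=-\sum_g\lambda_{g,i}\big(g^T\nabla F(z^i)\big)g,$$

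$$T_i\equiv\sum_g\lambda_{g,i}\big(g^T\nabla F(z^i)\big)^2=(d^i)^TH_id^i\le(\Delta z^i)^TH_i\Delta z^i.$$

The remainder $\Delta z^i-d^i=(I-P_{H_i})f^i$ has norm at most $(1+\chi)\|f^i\|$. From (4.1),

$$F(z^{i+1})\le F(z^i)-\eta\theta_iT_i+\delta_i',\qquad \delta_i'=\delta_i+\theta_i\|x^*\|\|f^i\|.$$

The $\delta_i'$ are summable and $F$ has compact level sets in $\{z>0\}$. Hence $\sum\theta_iT_i<\infty$, and $\{z^i\}$ has a limit point $\bar z>0$.

Since $G$ is finite, $\bar z$ has a neighborhood $U$ on which $|g^T\nabla F(\bar z)|\le2|g^T\nabla F(z)|$ for all $g\in G$. For $z^i\in U$ this gives $|\nabla F(\bar z)^Td^i|\le2T_i$. Consider

$$E(z)=F(z)-F(\bar z)-\nabla F(\bar z)^T(z-\bar z)=\mu\sum_jh(z_j/\bar z_j).$$

Whenever $z^i\in U$ we have $E(z^{i+1})\le E(z^i)+\delta_i''$, where

$$\delta_i''=\delta_i'+2\theta_iT_i+(1+\chi)\|\nabla F(\bar z)\|\,\theta_i\|f^i\|$$

is summable. Let $\varepsilon>0$ be so small that $\{E<\varepsilon\}\subset U$. Because $\bar z$ is a limit point, there is a $k$ with $E(z^k)+\sum_{i\ge k}\delta_i''<\varepsilon$. By induction, $E(z^i)<\varepsilon$ for all $i\ge k$. Hence $z^i\to\bar z$. ∎

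**Theorem 4.1.** *Let (i) and (ii) hold. Start Algorithm PDA from any $(x^0,y^0,z^0)$ with $x^0,z^0>0$, and generate the dual iterates by any steps that satisfy (4.1). Then $(x^i,\hat y^i,\hat z^i)$ converges R-linearly to $(x^*,y^*,z^*)$.*

*Proof.* By Lemma 4.2, $z^i$ is bounded above and away from zero, and the left side of (2.5) is zero. Apply Theorem 2.1. ∎

**Corollary 4.1.** *Suppose that (4.1) is used until the first iteration with $\hat z^i>0$, where $\theta_i=1$ is taken. Thereafter let $\theta_i$ be the largest member of $\{1,\frac12,\dots\}$ allowed by (4.1) with $\delta_i=0$. Then $(x^i,y^i,z^i)$ converges quadratically to $(x^*,y^*,z^*)$.*

*Proof.* Theorem 4.1 shows that an iteration with $\hat z^i>0$ occurs. The unit step satisfies (4.1) after one $\delta_i$ is enlarged, so the theorem applies to the whole sequence. Later iterates are dual feasible. With $q=Z^{-1}\Delta z$, condition (4.1) then reads

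$$\sum_jh(1+\theta q_j)\le(1-\eta)\theta\sum_jw_jq_j^2.$$

The vectors $x^i$, $z^i$ and $\hat z^i$ have positive limits, so the argument for (2.2) bounds $\theta_i$ away from zero. Since $\theta_i\Delta z^i\to0$, we have $z^i\to z^*$. Therefore $w\to e$, $p\to0$ and $q\to0$.

As $\eta<\frac12$ and $h(1+t)=\frac12t^2+O(t^3)$, both linesearches eventually accept the unit step. The iteration is then Newton's method near a root with a nonsingular Jacobian. ∎

## 5. Rescaling the Dual Iterates

Small dual vectors satisfy (2.5) automatically. This gives a safeguard that needs no knowledge of $z^*$.

Let $\tau(\cdot)$ be any positive nonincreasing function on $[1,\infty)$ that tends to zero, however slowly. Given a proposed vector $\tilde z^i>0$, define

$$M_i=\max_{l\le i}\max_j\max\{x_j^l,\,1/x_j^l\},\qquad z^i=\min\Big\{1,\ \frac{\tau(M_i)}{\|\tilde z^i\|_\infty}\Big\}\,\tilde z^i. \tag{5.1}$$

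**Theorem 5.1.** *Let (i) and (ii) hold, and let $\{\tilde z^i\}$ be any positive sequence with*

$$\sum_i\Big(\frac{\min_j\tilde z_j^i}{\max\{1,\|\tilde z^i\|_\infty\}}\Big)^2=\infty.$$

*From every $x^0>0$, Algorithm PDA with (5.1) gives $(x^i,\hat y^i,\hat z^i)\to(x^*,y^*,z^*)$. The convergence is R-linear if the $\tilde z^i$ lie in a fixed positive box.*

*Proof.* The sequence $M_i$ is nondecreasing. If $M_i\to\infty$, then $z^i\to0$, so (2.5) holds and Lemma 2.3 bounds $M_i$, a contradiction. Hence $M_i\le\bar M$ for some $\bar M$. It follows that $z^i\le\tau(1)e$ and

$$\min_jz_j^i\ge\min\{1,\tau(\bar M)\}\,\frac{\min_j\tilde z_j^i}{\max\{1,\|\tilde z^i\|_\infty\}}.$$

Lemma 2.4 completes the proof. ∎

## 6. Iteration Bounds

For explicit bounds we replace the linesearch by the step

$$\alpha=\frac{\varepsilon}{4(2+S+1/w_{\min})}. \tag{6.1}$$

The next result is a counterpart, for infeasible starting points, of the standard estimate for the damped Newton method [9].

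**Theorem 6.1.** *Let (i) and (ii) hold. Suppose that every $z^i$ satisfies (2.4) with the same $\varepsilon$ and weights $\omega_j\ge1$, and that $z^i\ge z^*/K$ for some $K\ge1$. With the step (6.1), the iterates are positive and*

$$V(x^{i+1})\le V(x^i)-\frac{\varepsilon^2}{40K}\min\{1,D(x^i)\}. \tag{6.2}$$

*For $0<\delta<1$, at most $1+40K\bar\omega\varepsilon^{-2}\big(D(x^0)+\ln(\bar\omega/\delta)\big)$ iterates satisfy $D(x^i)>\delta$.*

*Proof.* We have $|\alpha p_j|\le\alpha\sqrt{S/w_{\min}}\le\frac18$. Condition (2.4) gives

$$\omega_j\le2(1+\zeta_j)=2w_j(1/w_j+1/\xi_j)\le2w_j(1/w_{\min}+2+\Psi).$$

Consequently,

$$\sum_j\omega_jh(1+\alpha p_j)\le2\alpha^2S(1/w_{\min}+2+\Psi)\le\tfrac12\varepsilon\alpha(S+\Psi).$$

Also $1/w_{\min}\le K(2+\Psi)$. By Lemma 2.2, $V$ decreases by at least

$$\frac{\varepsilon^2}{8K}\cdot\frac{S+\Psi}{4+S+\Psi},$$

which implies (6.2).

At most $40K\bar\omega D(x^0)/\varepsilon^2$ iterates can have $D\ge1$. An iterate with $\delta<D<1$ has $\delta<V<\bar\omega$, and the next step multiplies $V$ by at most $1-\varepsilon^2/(40K\bar\omega)$. Since $V$ never increases, the count follows. ∎

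If $z$ is constant, we may take $\omega_j=1+\zeta_j$ and $\varepsilon=1$.

To reduce $\mu$ we use the standard perturbed problems (see [8, 11]). Suppose that some optimal primal-dual pair satisfies $x^\circ,z^\circ\le Re$, where $R>0$. For $0<\nu\le1$, let $\mathrm{LP}(\nu)$ have right-hand side $(1-\nu)b+\nu RAe$, cost $(1-\nu)c+\nu Re$ and barrier parameter $\mu=\nu R^2$.

Start from $\nu=1$ and $x=Re$. In each major iteration, multiply $\nu$ by $1-1/(500n)$ and perform $\lceil2100K\rceil$ minor iterations on $\mathrm{LP}(\nu)$. Each minor iteration uses (6.1) with $\varepsilon=\frac14$ and *any* $z$ such that $\mu/K\le x_jz_j\le\mu$ for all $j$.

**Theorem 6.2.** *Assume (i), $K\ge1$, and the existence of an optimal pair with $x^\circ,z^\circ\le Re$. After any major iteration, one further solve for $\mathrm{LP}(\nu)$ with $z=\mu X^{-1}e$ gives $\hat x,\hat z>0$ and*

$$A\hat x-b=\nu(RAe-b),\qquad A^T\hat y+\hat z-c=\nu(Re-c),\qquad \hat x^T\hat z\le\nu nR^2.$$

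*Any level $\nu\le\bar\nu$, where $0<\bar\nu\le\frac12$, is reached with $O(Kn\ln(1/\bar\nu))$ solves.*

*Proof.* The vectors $\bar x=(1-\nu)x^\circ+\nu Re$ and $\bar z=(1-\nu)z^\circ+\nu Re$ are strictly feasible for $\mathrm{LP}(\nu)$, so it has a central point $(x_\nu,z_\nu)$. Complementarity gives $x^\circ+z^\circ\le Re$, and hence $\bar x^T\bar z\le n\mu$. Since $(x_\nu-\bar x)^T(z_\nu-\bar z)=0$, we have $\bar x^Tz_\nu+\bar z^Tx_\nu\le2n\mu$. Thus

$$e^T(x_\nu+z_\nu)\le2nR. \tag{6.3}$$

Let $\beta=1/(500n)$, $\nu'=(1-\beta)\nu$, $d_x=x_\nu-x_{\nu'}$ and $d_z=z_\nu-z_{\nu'}$. The vectors $u=Re-x^\circ$ and $v=Re-z^\circ$ lie in $[0,R]^n$, and $d_x-\beta\nu u$ is orthogonal to $d_z-\beta\nu v$. By (6.3) for $\nu'$,

$$d_x^Td_z=\beta\nu(u^Td_z+v^Td_x)-\beta^2\nu^2u^Tv\ge-3\beta n\mu.$$

With $t_j=(x_\nu)_j/(x_{\nu'})_j$, centrality gives

$$d_x^Td_z=-\mu\sum_j\big((1-\beta)\psi(t_j)+\beta/t_j-\beta\big).$$

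Therefore $\sum h(t_j)\le4\beta n/(1-\beta)\le0.01$.

We claim that $D\le0.01$ at the end of each major iteration, where $D$ refers to the current central point. Initially $D=0$. Note that $h(t)\le0.05$ implies $\frac12\le t\le\frac32$ and $(t-1)^2\le3h(t)$. The update of $\nu$ replaces $\xi_j$ by $\xi_jt_j$, and

$$h(\xi_jt_j)=h(\xi_j)+h(t_j)+(\xi_j-1)(t_j-1).$$

By the Cauchy–Schwarz inequality, $D\le0.05$ after the update.

While $D\le0.05$, we have $1/(2K)\le\zeta_j\le2$. Thus (2.4) holds with $\omega_j=1$ and $\varepsilon=\frac14$. By (6.2), each minor iteration multiplies $D$ by at most $1-1/(1280K)$. Since $2100/1280>\ln5$, the claim follows.

In the last solve, $w=e$ and $\zeta_j\le2$. Lemma 2.1 gives $\|p\|\le3\|\xi-e\|\le3\sqrt{0.03}<1$. Hence $\hat x_j=x_j(1+p_j)$ and $\hat z_j=\mu(1-p_j)/x_j$ are positive, and $\hat x^T\hat z\le n\mu$. The two residual equations express feasibility for $\mathrm{LP}(\nu)$. Finally, $\nu\le\bar\nu$ after $\lceil500n\ln(1/\bar\nu)\rceil$ major iterations. ∎

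## 7. Further Comments

The constant 2 in (2.5) is the largest that is valid for all problems. The condition need not be necessary for a particular problem, and we have not settled the case of equality.

Theorem 6.2 does not improve the dependence on $n$ in [8, 10, 11]. It shows that the same order is attained when the dual iterates are arbitrary within a band of constant ratio.

The two linesearches of Section 4 are independent but not symmetric. We do not know whether Theorem 4.1 remains true if (4.1) is replaced by the dual analogue of (2.1).

## References

[1] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139:165–170, 1990.

[2] C. Cartis. Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. Report 04/27, Oxford University Computing Laboratory.

[3] A. R. Conn, N. I. M. Gould, D. Orban, and Ph. L. Toint. A primal-dual trust-region algorithm for minimizing a non-convex function subject to general inequality and linear equality constraints. Report RAL-TR-1999-054, 1999.

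[4] P. E. Gill, W. Murray, D. B. Ponceleón, and M. A. Saunders. Primal-dual methods for linear programming. *Math. Program.*, 70:251–277, 1995. Lemma numbers refer to Report SOL 91-3, revised March 1994.

[5] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.

[6] M. Kojima, N. Megiddo, and S. Mizuno. A primal-dual infeasible-interior-point algorithm for linear programming. *Math. Program.*, 61:263–280, 1993.

[7] D.-H. Li and M. Fukushima. A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. *Optim. Methods Softw.*, 13:181–201, 2000.

[8] S. Mizuno. Polynomiality of infeasible-interior-point algorithms for linear programming. *Math. Program.*, 67:109–119, 1994.

[9] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia, 1994.

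[10] F. A. Potra. An infeasible-interior-point predictor-corrector algorithm for linear programming. *SIAM J. Optim.*, 6:19–32, 1996.

[11] C. Roos. A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. *SIAM J. Optim.*, 16:1110–1136, 2006.

[12] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

[13] D. Straszak and N. K. Vishnoi. On a natural dynamics for linear programming. arXiv:1511.07020, 2015.

[14] M. J. Todd. A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38:1006–1018, 1990.

[15] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.*, 88(3), 2000.

[16] A. Wächter and L. T. Biegler. Line search filter methods for nonlinear programming: Motivation and global convergence. *SIAM J. Optim.*, 16:1–31, 2005.

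[17] Y. Yang. Two computationally efficient polynomial-iteration infeasible interior-point algorithms for linear programming. arXiv:1609.00694, 2016.

[18] Y. Ye, M. J. Todd, and S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Math. Oper. Res.*, 19:53–67, 1994.

[19] Y. Zhang. On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem. *SIAM J. Optim.*, 4:208–227, 1994.
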